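# Polylogarithmic Envy-Free and Truthful Makespan Approximation on Related Machines, for Divisible Jobs or in Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider makespan minimization on $m$ related machines whose speeds are private. The VCG mechanism is truthful and envy-free, and its approximation ratio is $m$. Fleischer and Wang asked whether a truthful and envy-free mechanism can do better. We allow arbitrary positive speeds, and we allow the mechanism to charge fees. We show that, for an absolute constant $\beta$,

1. For divisible jobs, there is a deterministic, truthful, envy-free, anonymous and scalable mechanism with ratio $O(\log^{\beta}m)$.
2. For indivisible jobs, there is a randomized anonymous mechanism that is truthful-in-expectation and envy-free-in-expectation, and whose expected makespan is $O(\log^{\beta}m)$ times the optimum.
3. If an upper bound on the processing time per unit of work is public, a fixed extra payment makes both mechanisms individually rational. The ratio does not depend on that bound.

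## 1 Introduction

A scheduler must assign jobs to $m$ machines. Machine $i$ needs time $t_i$ per unit of work. As in [8], we call $t_i$ its *speed*, so a smaller speed means a quicker machine. Only machine $i$ knows $t_i$. The scheduler collects bids, allocates the work and makes payments, with the aim of a small makespan. Three properties are of interest.

**Truthful.** No machine gains by misreporting its speed.

**Envy-free.** No machine prefers the work and payment of another machine to its own.

**Individually rational.** A machine that bids truthfully never suffers a loss.

Truthfulness alone admits a PTAS [4], and so does envy-freeness alone [11]. It is much harder to obtain both from one payment rule. Fleischer and Wang [8] prove a lower bound of $2-1/m$ for deterministic anonymous mechanisms with all three properties. They also rule out such payments for several known allocation rules, including the randomized rule of Archer and Tardos [1]. Their upper bound is the ratio $m$ of VCG, and they ask whether VCG is the best truthful and envy-free mechanism. We know of no better published upper bound, even for divisible jobs or in expectation.

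**Our Results.** We show that

1. For divisible jobs, a deterministic, truthful, envy-free, anonymous and scalable mechanism achieves a polylogarithmic ratio (Section 3).
2. For indivisible jobs, a randomized anonymous mechanism achieves a polylogarithmic ratio, where truthfulness, envy-freeness and the makespan are all taken in expectation (Section 4).
3. Both mechanisms can be made individually rational when all speeds lie in a known interval $(0,\bar t\,]$ (Section 4).

Truthfulness and envy-freeness hold exactly, and no work is duplicated or dropped. Without a bound $\bar t$, the mechanisms charge fees and are not individually rational. They therefore lie outside the class covered by the lower bound of [8]. Our exponent is very large, so the gain over VCG is asymptotic. We make no claim about running time.

The main device is a *cascade*. It visits a geometric sequence of ranks from slow to quick, and spends the work and a budget of fees together. Its state is a single number $\tau$. At a rank whose bid-to-rank ratio is $T<\tau$, the state is reflected to $T^2/\tau$. This conserves the work exactly, and perturbations do not grow from one rank to the next. We therefore lose a polylogarithmic factor only once.

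**Related Work.** Cohen et al. [5] raise the question of combining truthfulness with envy-freeness in scheduling. In [6] they show that an allocation may admit truthful payments and envy-free payments, but none that are both. Goldberg and Hartline [9] show that the combination rules out constant-competitive auctions for digital goods. On unrelated machines, truthfulness already forces a linear ratio, both for deterministic anonymous mechanisms [2] and for fractional and truthful-in-expectation mechanisms [13].

We borrow several ideas. The description of truthfulness by convex utilities is due to Myerson [12] and Archer and Tardos [1]. Letting agents who have dropped out determine the offer to the remaining ones comes from Ausubel's clinching auction [3], whose envy-freeness in symmetric settings is used by Devanur, Ha and Hartline [7]. The choice between sharing the work and paying a fee was suggested by cost sharing [10]. Computing each agent's offer from an estimate based on the other bids is standard in prior-free auctions; see [9].

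## 2 Preliminaries

There are $m\ge2$ machines with bids $b_i>0$. A mechanism gives machine $i$ a workload $w_i(b)$ and a payment $p_i(b)$. The machine's utility is $p_i-t_iw_i$. For divisible jobs, any nonnegative workloads that add up to the total length $L$ are feasible. The makespan is $\max_i t_iw_i$, and $\mathit{OPT}$ is its minimum.

A mechanism is *anonymous* if the workload and payment attached to a unique bid do not change when the machines are renamed. It is *scalable* if multiplying all bids by a constant does not change the allocation. For randomized mechanisms, all properties refer to expected workloads and payments, as in [8, Appendix A].

We describe payments by the *fee* $f_i=b_iw_i-p_i$. A truthful machine has utility $-f_i$.

### Truthful mechanisms

**Lemma 1** ([1, 12]). *Suppose that each $f_i(\cdot,b_{-i})$ is concave and that $w_i(b)$ is a supergradient of it at $b_i$. Then the mechanism is truthful.*

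*Proof.* Bidding $y$ with speed $t$ gives utility $-f_i(y)-(t-y)w_i(y)\le -f_i(t)$. ∎

### Envy-free mechanisms

**Lemma 2.** *Let $b_1\le\dots\le b_m$ and $w_1\ge\dots\ge w_m$. The outcome is envy-free if and only if, for all $k<m$,*
$$(b_{k+1}-b_k)w_{k+1}\le f_{k+1}-f_k\le(b_{k+1}-b_k)w_k.\tag{1}$$

*Proof.* Machine $i$ does not envy machine $k$ exactly when $f_k-f_i\ge(b_k-b_i)w_k$. For neighbors this is (1). The other cases follow by summing (1). ∎

## 3 Upper Bound for Divisible Jobs

In this section we prove the main theorem. We state it in the form needed for Section 4.

**Theorem 3.** *There is a constant $\beta_1$ with the following property. For all $1\le n\le m$, there is a deterministic, truthful, envy-free, anonymous and scalable mechanism for one unit of divisible work such that, when $b_1\le\dots\le b_m$,*

1. *$w_1\ge\dots\ge w_m$, and $w_k=0$ for $k>n$;*
2. *$\sum_k(w_k-w_{k+1})b_k\le O(\log^{\beta_1}m)\cdot\min_{k\le n}b_k/k$, where $w_{m+1}=0$;*
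3. *no fee exceeds $b_2$.*

The sum in item 2 is at least $\max_k w_kb_k$. Moreover,
$$\min_{k\le n}\frac{b_k}{k}\cdot\sum_{k\le n}\frac1{b_k}\le 1+\ln m.\tag{2}$$
Taking $n=m$ therefore gives the ratio $O(\log^{\beta_1+1}m)$ for divisible jobs.

We first construct a fee function that depends on a few order statistics of the other bids and excludes envy between nearly equal bids (Lemmas 4–8). We then average over the choice of order statistics, and give the remaining work to the quickest machine.

### Parameters and grid functions

Let $\ell=\ln m$ and
$$\gamma=\tfrac1{100},\quad \epsilon=\tfrac1{20\ell},\quad \eta=\ell^{-13},\quad C=\eta^{-2},\quad \rho=\lceil\ell\rceil^{\beta_0},\quad \delta=\rho^{-2},\quad K=\rho^{300}.$$
The notation $\tilde O$ hides a power of $\ell$ that does not depend on $\beta_0$. We fix the integer $\beta_0$ so large that each of the finitely many hidden factors below is at most $\rho^{1/10}$.

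If $m$ is bounded or $n\le K^5$, then VCG satisfies the theorem. So assume that $m$ is large and $n>K^5$.

Let $\bar k_1=K^4$, $\bar k_{2j}=\rho\bar k_{2j-1}$ and $\bar k_{2j+1}=\rho^3\bar k_{2j}$. Let $d$ be the largest integer with $2\bar k_{2d}<n$, so that $1\le d\le\ell$. Fix a *shift* $\zeta\in[1,2]$ and put $k_i=\zeta\bar k_i$.

The indices $i=1,\dots,2d$ are called *nodes*. *Pair* $j$ consists of the nodes $a=2j-1$ and $c=2j$. The input to the construction is a sequence
$$0<z\le x_1\le\dots\le x_{2d}\le X:=m^3z.$$
Later, $z$ will be the smallest bid and $x_i$ the bid of rank $\lfloor k_i\rfloor$. Put $T_i=x_i/k_i$ and $T_{2d+1}=\infty$. Then $z/m\le T_i\le m^3z$ for every node, and $T_a\le\rho T_c$ in every pair.

Write $D_\xi=\xi\,\partial/\partial\xi$ and $D_i=D_{x_i}$. The quantities we construct are locally Lipschitz in the input. Statements about derivatives hold almost everywhere along the line being varied. At a minimum or maximum we may therefore differentiate any branch that attains it.

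A *grid function* has the form
$$F(y)=R+\sum_l q_l\,\frac{\min(y,x_l)}{k_l},$$
where the *constant* $R$ and the *weights* $q_l$ depend on the input. Used as a fee function, it splits work $q_l$ among roughly $k_l$ machines. We call $q_lT_l$ the *area* at node $l$. Define
$$G_i(F)=D_iR+\sum_{l\le i}D_i(q_lT_l)+\sum_{l>i}\frac{x_i}{k_l}D_iq_l .$$
This is $D_iF(y)$ for $y$ just above $x_i$. For $y$ just below $x_i$, the derivative is $G_i(F)-q_iT_i$. The local form of (1) is
$$0\le G_i(F)\le q_iT_i.\tag{3}$$
The map $G_i$ is additive. If a factor $\lambda$ depends on the input, then $G_i(\lambda F)=\lambda G_i(F)+F(x_i)D_i\lambda$.

### An estimate of the makespan

For pair $j$, let
$$\hat T_a=\max(T_a,T_c/C^2),\qquad \hat T_c=\max(T_c,2T_a),\qquad U_j=\Big(\sqrt{\hat T_a}+\sqrt{\hat T_c/C}\Big)^2,$$
and let $u_a=(\hat T_a/U_j)^{1/2}$ and $u_c=1-u_a$. Put $U_0=z/K^5$. Define $M$ by
$$\sum_{j=0}^d\pi_j=1,\qquad \pi_j=\big((M/U_j)^{1/8}-\eta\big)^+ .$$
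Then
$$(d+1)^{-8}\min_jU_j\le M\le2\min_jU_j.\tag{4}$$
In particular, $z/m^2\le M\le 2z/K^5$. Differentiating the defining equation gives $0\le D_i\ln M\le1$ and $\sum_j|D_i\pi_j|=O(1)$.

Pair $j$ is *active* if $\pi_j>0$. Both of its nodes then have $T_i\le C\eta^{-8}M=\tilde O(M)$. A node is *active* if its pair is active and $\hat T_i=T_i$. Every node has $\hat T_i\ge U_j/(4C)\ge M/(8C)$. If node $i$ is inactive, then $D_iM=0$ and all $D_i\pi_j=0$.

We call a quantity *negligible* if it is $\tilde O(M/\rho^3)$.

### The cascade

Let $A=KM$ and $\tau_{2d+1}=A$. Define
$$\tau_i=\min\Big(\tau_{i+1},\frac{T_i^2}{\tau_{i+1}}\Big),\qquad W_i=\Big(\frac{\tau_i}A\Big)^\gamma,\qquad S_i=\frac{\gamma}{1+\gamma}\tau_iW_i,\qquad \theta_i=\frac{T_i}{\tau_{i+1}}.$$
Note that $\tau_i\le T_i$. We think of $W_i$ as the work, and $S_i$ as the area, that remain after node $i$.

For odd $i$, let $h_i=0$. For even $i$, let
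$$H_i=\Big(\frac{m^3z}{T_{i-1}}\Big)^{2\epsilon}\max\Big(\frac{T_i}{T_{i-1}},\frac{T_{i-1}}{T_i}\Big)^{\epsilon},\qquad h_i^*=\frac{H_iW_{i+1}}{10\rho},\qquad h_i=h_i^*\Big(1-\frac{\theta_i}{\epsilon^2}\Big)^+ .$$
Here $1\le H_i\le m^{12\epsilon}<2$.

*Piece* $i$ is empty if $\theta_i\ge1$. Otherwise it puts weights $h_i,g_i,r_i$ on the nodes $i-1,i,i+1$, where
$$N_i=S_{i+1}-S_i-T_i(W_{i+1}-W_i)+h_i(T_i-T_{i-1}),$$
$$r_i=\frac{N_i}{T_{i+1}-T_i},\qquad g_i=W_{i+1}-W_i-h_i-r_i .$$
In particular, $r_{2d}=0$. The piece has total weight $W_{i+1}-W_i$. For $i<2d$, its total area is $S_{i+1}-S_i$.

For $1\le J\le d$, the grid function $B_J$ consists of the pieces $i\ge2J$, an extra weight $W_{2J}$ on node $2J$, and the constant $S_{2J}-W_{2J}T_{2J}$. Its weights add up to $1$. The grid function $B_0$ consists of all pieces and the constant $S_1$.

**Lemma 4.** *The weights $q_i$ of $B_J$ are nonnegative. With $A$ held fixed, every node satisfies*
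$$0\le G_i(B_J)\le q_iT_i-\epsilon h_i|T_i-T_{i-1}|,\qquad B_J(x_i)\le T_i+h_i|T_i-T_{i-1}|,$$
*where $h_i$ is read as $0$ if piece $i$ is not in $B_J$.*

*Proof.* Let $i\ge2J$. Write $T'=T_{i+1}$, $\tau=\tau_{i+1}$ and $W=W_{i+1}$, and drop the index $i$ from $T,\theta,h,h^*,g,r,N,D$.

Consider the pieces up to $i$, together with the extra weight and the constant. For $y$ just above $x_i$, their value is
$$S_i+hT_{i-1}+gT+ry/k_{i+1}.$$
Let $G$ be their contribution to $G_i$. If $\theta\ge1$, the value is $S_{i+1}$, and $G=0$. Suppose that $\theta<1$, and put
$$\sigma=2\gamma W\theta^{2\gamma}(1-\theta),\qquad \Sigma=\sigma T+(T-T_{i-1})Dh .$$
We have $DS_i=\tau_iDW_i$ and $(T-\tau_i)DW_i=\sigma T$. Hence $DN=\Sigma-(g+r)T$ and $Dr=(\Sigma-gT)/(T'-T)$. It follows that
$$G=(gT-\Sigma)\Big(1+\frac{T-x_i/k_{i+1}}{T'-T}\Big).$$
Since $T'\ge\tau$, the last factor lies in $[1,1/(1-\theta)]$. So $0\le G\le gT-\epsilon h|T-T_{i-1}|$ follows from
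$$\theta gT+\epsilon h|T-T_{i-1}|\le\Sigma\le gT.\tag{5}$$

*Case $h=0$.* Here $N=W\tau\int_{\theta^2}^1(s-\theta)\gamma s^{\gamma-1}ds$. Substituting $s=\theta e^u$ and pairing $u$ with $-u$ shows that $N\ge0$. By concavity,
$$g\le W(1-\theta^{2\gamma})\le2\gamma W\theta^{2\gamma-1}(1-\theta)=\sigma/\theta.$$
Using $T'\ge\tau$, we also get
$$g\ge\frac{W}{1-\theta}\int_{\theta^2}^1(1-s)\gamma s^{\gamma-1}ds\ge\frac{\gamma W\theta^{2\gamma}}{1-\theta}\Big(2\ln\frac1\theta-1+\theta^2\Big)\ge\sigma.$$
The last step uses $\ln(1/\theta)\ge(1-\theta)+(1-\theta)^2/2$. This proves (5).

*Case $h>0$.* Now $\theta<\epsilon^2$ and $h^*|T-T_{i-1}|\le WT/5$. Thus $W_i=o(W)$ and $N=(1+o(1))S_{i+1}$. So $0\le r\le2\gamma W$ and $g\ge W/2$. We have
$$\Sigma=\sigma T+\epsilon h|T-T_{i-1}|+(T_{i-1}-T)h^*\theta/\epsilon^2 .$$
The last term lies between $-\theta WT$ and $WT/5$, and $2\theta W\le\sigma\le2\gamma W$. Again (5) follows. In both cases the weights are nonnegative.

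A piece above $i$ involves node $i$ only when $i=a$ is odd and piece $c=a+1$ has $h_c>0$. This is also the only way in which a node $i<2J$ can matter. In that case $D_ah_c\in[-3\epsilon h_c,-\epsilon h_c]$, and
$$D_ar_c=\frac{(T_c-T_a)D_ah_c-h_cT_a}{T_{c+1}-T_c}=O(\rho\epsilon^2h_c).$$
So piece $c$ contributes to $G_a$ the amount
$$T_a\big(h_c+(1-\rho^{-1})D_ah_c-(\rho^{-1}-\rho^{-4})D_ar_c\big)\in[0,h_cT_a].$$
Adding the contributions gives the bounds on $G_i$.

Finally, consider $B_J(x_i)$. Each unit of weight on a node $l\ge i$ contributes at most $T_i$. If $i<2J$, there is no other weight and the constant is negative. If $i\ge2J$, what is left contributes $h_iT_{i-1}+S_i$, and $S_i\le W_iT_i$. ∎

The next lemma shows that near an active pair all relevant $B_J$ have the same simple form.

**Lemma 5.** *Treat $A,z,x_1,\dots,x_{2d}$ as independent variables, and let $D$ be any of $D_A,D_z,D_1,\dots,D_{2d}$.*

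*(a) The weights of piece $i$ and their derivatives are $O(W_{i+1})$. Its areas and their derivatives are $O(W_{i+1}\tau_{i+1})$.*

*(b) Let pair $j\ge1$ be active, let $\pi_J>0$, and write $W=W_{c+1}$. Let $B^*$ be the grid function with constant $0$, weight $h^*=h_c^*$ on $a$, and weight $g^*=W-S_{c+1}/T_{c+1}-h^*$ on $c$. Then the following terms of $B_J-B^*$ are negligible, as are their derivatives: the constant, the areas at nodes $l\le c$, and $x_cq_l/k_l$ for $l>c$.*

*(c) $-2\gamma h^*\le D_Ah^*\le0$ and $-2\gamma W\le D_Ag^*\le0$.*

*Proof.* (a) Each step maps $\ln\tau$ either to itself or to $2\ln T_i-\ln\tau$. Hence $|D\ln\tau_i|\le2$ and $D_A\ln\tau_i=\pm1$ for all $i$. In the notation of Lemma 4, the formulas for $N$ give $N=O(W\tau(1-\theta)^2)$ and $DN=O(W\tau(1-\theta))$. Since $T'-T\ge(1-\theta)T'$, both $r$ and $Dr$ are $O(W)$. The other bounds follow from the definitions of $h$ and $g$ and from the total area of the piece.

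(b) We have $\tau_c\le T_c=\tilde O(M)$, and so $W_c=\tilde O(K^{-\gamma})=\tilde O(\rho^{-3})$. The same holds at node $2J$ if $J\ge1$. So the constant, the extra weight and the pieces below $c$ contribute negligibly. The pieces above $c$ lie on nodes $l>c$, where $x_c/k_l\le T_c/\rho^3$.

It remains to compare piece $c$ with $B^*$. If $J>j$ or $\theta_c\ge\epsilon^2$, then $\tau_{c+1}=\tilde O(M)$ and $W=\tilde O(\rho^{-3})$. Both are then negligible. Otherwise, the definitions give
$$h_c=h^*+O(W\theta_c),\qquad r_c=S_{c+1}/T_{c+1}+O(W\theta_c),\qquad g_c=g^*-W_c+O(W\theta_c).$$
The error terms obey the same bounds after differentiation. Since $W\theta_c\le W_c$, the claim follows.

(c) Put $s=S_{c+1}/T_{c+1}\le\gamma W/(1+\gamma)$. If $D_A\ln\tau_{c+1}=1$, then $D_Ah^*=0$ and $D_Ag^*=-s$. Otherwise $D_Ah^*=-2\gamma h^*$ and $D_Ag^*=-2\gamma(W-h^*)+(1+2\gamma)s$. Both cases satisfy the bounds. ∎

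### A correction

The negligible terms could still violate (3). We absorb them with a small grid function that satisfies (3) strictly at active nodes. For $0\le j\le d$, let
$$o_j=\epsilon+\sum_{l>j}\pi_l,\qquad E_j=\delta M(z/M)^{2\epsilon}o_j^{-4},$$
and let $\alpha_j=E_j-E_{j-1}$ for $j\ge1$.

The *core* has constant $E_0$ and weight $u_i\alpha_j/\hat T_i$ on each node $i$ of pair $j$. The *floor* has constant $0$ and weights
$$\varphi_i=\delta\ell^{-4}\max\big(T_i/M,\;1/(9C)\big)^{\epsilon-1}.$$
Let $\Psi$ be the sum of the core and the floor, and let $Z$ be its total weight. The weights of $\Psi$ and their derivatives are $\tilde O(\delta)$. Also $E_0\ge0.9\,\delta M$, and $\varphi_iT_i=O(\ell^{-4}\delta M)$ for all $i$.

**Lemma 6.** *Let node $i$ be active, let $e=D_i\ln M$, and let $q_i$ be the weight of $\Psi$ on $i$. Then*
$$\gamma e\,\Psi(x_i)+\ell^{-6}\delta M\le G_i(\Psi)\le q_iT_i-\ell^{-6}\delta M .$$

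*Proof.* Let $i$ belong to pair $j$, and write $D=D_{U_j}$. Differentiating $\sum_l\pi_l=1$ gives, up to errors $O(\ell\eta)$,
$$D\ln M=\pi_j,\qquad Do_j=\tfrac18\pi_j(o_j-\epsilon),\qquad Do_{j-1}=-\tfrac18\pi_j(1+\epsilon-o_{j-1}).$$

In analyzing the core we make three simplifications.

- We treat these three identities as exact.
- We compute the areas, $D_iU_j$ and $D_iu_a$ as if every $\hat T_l$ were $T_l$. A node with $\hat T_l>T_l$ has $u_l\le2\eta$.
- We omit the weights on nodes above $i$.

Since $E_l=O(\ell^4\delta M)$ and $DE_l=O(\ell^5\delta M)$, the first two cost $O(\ell^6\eta\delta M)$. The third costs $\tilde O(\delta M/\rho)$. The total error is $O(\ell^{-7}\delta M)$.

Put $s=\pi_j/o_{j-1}$. Then $(1-2\epsilon)\pi_j\le(1-\epsilon)s$. Also $E_{j-1}=(1-s)^4E_j$, so $\alpha_j\ge sE_j$ and $\alpha_j\ge4sE_{j-1}$. Hence
$$\tfrac13\pi_jE_j\le DE_j\le(1-\epsilon)\alpha_j,\qquad \tfrac13\pi_jE_{j-1}\le DE_{j-1}\le\tfrac32sE_{j-1}\le\tfrac38\alpha_j .$$

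We have $D_i\ln U_j=u_i$ and $e=u_i\pi_j$. At $x_c$ the core has value $E_j$, and $G_c=u_cDE_j$. At $x_a$ it has value $u_cE_{j-1}+u_aE_j$. Since $D_au_a=u_au_c/2$,
$$G_a=u_a\big(u_cDE_{j-1}+u_aDE_j+\tfrac12u_c\alpha_j\big).$$
In both cases, $G_i$ is at least $e/3$ times the value of the core at $x_i$. It is also below the area $u_i\alpha_j$ by at least $\epsilon u_i\alpha_j\ge\epsilon e\delta M/2$.

The floor has total area $O(\ell^{-3}\delta M)$. Its $G_i$ is $\epsilon\varphi_iT_i$, plus a nonnegative term $O(e\ell^{-3}\delta M)$ caused by the change in $M$. The margins of the core cover this term, and they also cover the floor's share of $\gamma e\Psi(x_i)$. Finally, $\varphi_iT_i\ge\ell^{-4}\delta M/2$. This leaves a margin of $\Omega(\ell^{-5}\delta M)$ on each side, which exceeds the total error by more than $\ell^{-6}\delta M$. ∎

Now define
$$B=\sum_J\pi_JB_J,\qquad \Phi=(1-Z)B+\Psi,\qquad \lambda=\big(1+K^{12}M/z\big)^{-\gamma}.$$
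From here on, $R$ and $q_l$ denote the constant and the weights of $\Phi$. The factor $\lambda$ will reserve some work for the quickest machine.

**Lemma 7.** *The grid function $\lambda\Phi$ satisfies (3) at every node. At active nodes, $G_i(\lambda\Phi)\ge\lambda M/\rho^3$.*

*Proof.* First let $i$ be inactive. Then $\lambda$, $A$, the $\pi_J$ and the weights of the core have derivative $0$. If $D_i\varphi_i=0$, Lemma 4 gives (3). Otherwise $T_i\ge M/(9C)$ and $D_iZ=D_i\varphi_i=-(1-\epsilon)\varphi_i$. Then $G_i(\Phi)$ is the sum of $(1-Z)G_i(B)$, the area of the core at $i$, and
$$\varphi_i\big(\epsilon T_i+(1-\epsilon)B(x_i)\big).$$
This last term is nonnegative, because the negative part of the constant of $B$ is negligible. By Lemma 4, it exceeds $\varphi_iT_i$ by at most $\varphi_i$ times the average over $J$ of $h_i|T_i-T_{i-1}|$. Since $\varphi_i\le(1-Z)\epsilon$, the slack in Lemma 4 covers the excess.

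Now let $i$ be active in pair $j$, and let $e=D_i\ln M$. For some $\vartheta\in[0,\gamma]$,
$$G_i(\lambda\Phi)/\lambda=G_i(\Phi)-\vartheta e\,\Phi(x_i).$$
By Lemma 6, the contribution of $\Psi$ satisfies (3) with margin $\ell^{-6}\delta M$. This margin dominates every negligible quantity. By Lemma 5(b) and $\sum_J\pi_J=1$, we may therefore replace $B$ by $B^*$.

Let $q^*$ be the weight of $B^*$ on $i$. The contribution of $(1-Z)B^*$ is $(1-Z)q^*T_i+\Delta$, where
$$\Delta=(1-Z)\Big[h^*\Big(T_a-\frac{x_i}{k_c}\Big)D_i\ln H_c+eD_AB^*(x_i)-\vartheta eB^*(x_i)\Big]-B^*(x_i)D_iZ .$$
Put $Y=h^*T_a+Wx_i/k_c$. Then $0\le B^*(x_i)\le Y\le11q^*T_i$.

If $i=a$, then $D_i\ln H_c\in[-3\epsilon,-\epsilon]$. If $i=c$, then $T_c\ge2T_a$ because the node is active, and so $D_i\ln H_c=\epsilon$. In either case, the first term in the bracket lies in $[-3\epsilon Y,\,-\epsilon Y/(30\rho)]$.

By Lemma 5(c), the other two terms in the bracket add up to a number in $[-3\gamma Y,0]$. The term with $D_iZ$ is $\tilde O(\rho^{-2})Y$. Hence $-4\gamma Y\le\Delta\le0$. Since $44\gamma<1-Z$, the lemma follows. ∎

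We also need some crude estimates.

**Lemma 8.** *(a) The weights of $\Phi$ add up to at most $1$, with equality if $\pi_0=0$. Also $R\ge\delta M/2$ and $R+\sum_lq_lT_l\le2KM$.*

*(b) For every node, $\sum_l|D_i(\lambda q_l)|\le K^2\lambda M/T_i$. If $M\le U_0/\rho$, the same holds with $D_z(\lambda q_l)$ in place of $\lambda q_l$.*

*(c) Suppose that $M\le U_0/\rho$. Let a dot denote $z\,d/dz$, where the nodes located at $X=m^3z$ move with $z$ and the argument $y$ stays fixed. Then $|\dot R|=O(\epsilon)R$. If $x_l<X$, then $|\dot q_l|=O(\epsilon)q_l$. If $x_l=X$, then $-3q_l\le\dot q_l\le O(\epsilon)q_l$. At $y=z$, we have $\dot\Phi(y)\ge\epsilon\delta M$.*

*Proof.* (a) The pieces have total area at most $A$. The extra weights and $\Psi$ add $\tilde O(M)$. The constant $R$ is at least $E_0$ minus a negligible term.

(b) If $T_i\le\rho A$, Lemma 5(a) bounds the sum by $\tilde O(\lambda)$, which suffices. If $T_i>\rho A$, then $x_i$ enters only $r_{i-1}$, $g_{i-1}$, $\varphi_i$ and $Z$. In that case,
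$$0\le D_ig_{i-1}=-D_ir_{i-1}\le2r_{i-1}=O(A/T_i)\,g_{i-1},\qquad 0\le-D_iZ=-D_i\varphi_i\le\varphi_i\le M/T_i.\tag{6}$$
This proves the first statement.

If $M\le U_0/\rho$, then $\pi_0=0$ and $M$ does not vary with $z$. So $z$ enters $\Phi$ only through the factor $z^{2\epsilon}$ in the $H_i$ and $E_j$. Each $q_l$ is a quadratic polynomial in that factor, and the estimates above apply to each of its terms. Also $D_z\lambda$ and $D_iD_z\lambda$ are $O(\lambda)$, and the latter vanishes at inactive nodes. This proves the second statement.

(c) First hold all nodes fixed. We have $D_zh_i=2\epsilon h_i$. The case $h>0$ of Lemma 4 then shows that $g_i$ and $r_i$ change at relative rate $O(\epsilon)$. So do the core, $1-Z$ and $R$.

The core contributes at least $2\epsilon E_0$ to $D_z\Phi(y)$. For each $B_J$ with $\pi_J>0$, apply Lemma 5(b) with $j=J$. At $y=z$,
$$D_z\big[(1-Z)B^*(y)\big]=2\epsilon(1-Z)h^*z\Big(\frac1{k_a}-\frac1{k_c}\Big)-B^*(z)D_zZ\ge0,$$
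because $B^*(z)\le11h^*z/k_a$ and $D_zZ\le2\epsilon Z$. The remaining terms are negligible.

A node at $X$ has $T_i\ge m^2z$. By (6), its motion lowers its own weight at relative rate at most $2$. All its other effects have relative rate $O(m^{-2})$. Together these nodes change $\dot\Phi(z)$ by $O(dKM/m^2)$, which is negligible. ∎

### Proof of Theorem 3

Sort the bids, breaking ties by index. Let $z=b_1$, $X=m^3z$ and $\bar b_k=\min(b_k,X)$.

Consider machine $k\ge2$. Let $v$ be the sorted vector $\bar b$ with its $k$th entry removed. For each shift $\zeta$, take $x_i=v_{\lfloor k_i\rfloor}$.

Let $\nu(\xi)$ be the number of entries of $v$ that are at most $\xi$. Put $\omega(\xi)=1/\max(K^4,\nu(\xi))$ if $\nu(\xi)<n$, and $\omega(\xi)=0$ otherwise. For $z\le y\le X$, define
$$I(y)=K^3\int_y^X\frac{(\xi-y)\,\omega(\xi)}{\xi^2}\,d\xi,\qquad F(y;v)=\mathbb E\big[\lambda\,(\Phi(y)-M\,I(y))\big],$$
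where $\zeta$ is uniform in $[1,2]$. Then $0\le I\le3\ell/K$, and $F$ is concave and nondecreasing in $y$. The term $I$ supplies curvature between consecutive bids.

The *provisional* fee and workload of machine $k$ are
$$\tilde f_k=F(\bar b_k;v),\qquad \tilde w_k=\mathbb E\Big[\lambda\Big(\sum_{l:\lfloor k_l\rfloor\ge k}\frac{q_l}{k_l}-M\,I'(\bar b_k)\Big)\Big].$$
The number $\tilde w_k$ is a supergradient of $F(\cdot\,;v)$ at $\bar b_k$, and it is $0$ for $k>n$.

**The mechanism.**

1. Machine $k\ge2$ has fee $f_k=\min(\tilde f_k,\,z/K^6)$.
2. It gets workload $w_k=\tilde w_k$ if $b_k\le X$ and $\tilde f_k<z/K^6$. Otherwise it gets nothing.
3. Machine $1$ gets $w_1=1-\sum_{k\ge2}w_k$. Regard $w_1$ and $f_2$ as functions of $z\in(0,b_2]$, with the other bids fixed. The fee of machine $1$ is
$$f_1(z)=f_2(b_2)-\int_z^{b_2}w_1(s)\,ds.$$

This mechanism is deterministic, anonymous and scalable. Let
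$$\mu=\min\Big(\frac z{K^5},\ \min_{k\le n}\frac{b_k}k\Big).$$
Call a node vector *admissible* if $\bar b_{\lfloor k_i\rfloor}\le x_i\le\bar b_{\lfloor k_i\rfloor+1}$ for all $i$. Every node vector used below is admissible.

**Claim 9.** *For every shift and every admissible vector, $\mu/\rho\le M\le\rho^6\mu$.*

*Proof.* Every $U_j$ is at least $\mu/2$, so (4) gives the lower bound. It also gives the upper bound if $\mu=U_0$. Otherwise $\mu=b_k/k$ for some $K^5<k\le n$. Take the last pair $j$ with $k_c+1\le k$. Then $k\le3\rho^4k_c$. So $T_a,T_c\le b_k/k_a\le3\rho^5\mu$, and $U_j=O(\rho^5\mu)$. ∎

Together with Lemma 8(a), this gives, for $k\ge2$,
$$\rho^{-40}\mu\le\tilde f_k\le K^2\mu,\qquad \tilde w_k\bar b_k\le K^2\mu.\tag{7}$$
The lower bound uses $\lambda\ge K^{-12\gamma}=\rho^{-36}$.

**Claim 10.** *There is no envy among machines $2,\dots,m$, and $w_2\ge\dots\ge w_m$.*

*Proof.* We first prove (1) for the provisional outcome and the bids $\bar b$. Machines with equal bids see the same $v$. They have equal fees, and their workloads are nonincreasing in $k$.

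So let $x=\bar b_k<y=\bar b_{k+1}$. For $s\in[x,y]$, replace these two entries of $\bar b$ by the single entry $s$, and let $F_s$ be the resulting fee function. Machine $k$ faces $F_y$, and machine $k+1$ faces $F_x$.

Let $\Lambda$ be the supremum of $\lambda M$ over $s$ and $\zeta$. Put $\kappa(\xi)=2K^2\Lambda/(k\xi^2)$ if $K^4\le k<n$, and $\kappa=0$ otherwise. By Claim 9, $\lambda M\ge\Lambda/\rho^7$ throughout. The term $I$ therefore ensures that $-F_s''\ge\kappa$ on $(x,y)$, in the sense of measures. Thus
$$F_y(y)\le F_y(x)+(y-x)\tilde w_k-\int_x^y(y-s)\kappa(s)\,ds,\tag{8}$$
$$F_x(x)\le F_x(y)-(y-x)\tilde w_{k+1}-\int_x^y(s-x)\kappa(s)\,ds.\tag{9}$$

The entry $s$ is a node only if $\lfloor k_i\rfloor=k$ for some $i$. This requires $K^4\le k<n$, and it has probability at most $2/k$. For such a shift,
$$D_s(\lambda\Phi)(y)=G_i(\lambda\Phi)+(y-s)\sum_{l>i}\frac{D_i(\lambda q_l)}{k_l},$$
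$$D_s(\lambda\Phi)(x)=G_i(\lambda\Phi)-\lambda q_iT_i-(s-x)\sum_{l\ge i}\frac{D_i(\lambda q_l)}{k_l}.$$
By Lemma 8(b), both sums are at most $K^2\Lambda/s$ in absolute value.

For every shift, $\lambda M I(x)$ is nondecreasing in $s$, and $I(y)$ does not depend on $s$. So $D_s(\lambda MI(y))$ is at most $\lambda M/\rho^3$, and it vanishes unless $s$ is an active node. Lemma 7 now gives
$$\partial_sF_s(y)\ge-(y-s)\kappa(s),\qquad \partial_sF_s(x)\le(s-x)\kappa(s).$$
Integrate these over $[x,y]$, and combine the results with (8) and (9). We obtain
$$(y-x)\tilde w_{k+1}\le F_x(y)-F_y(x)\le(y-x)\tilde w_k .$$
This is (1), and it also gives $\tilde w_k\ge\tilde w_{k+1}$.

Next, restore the bids above $X$ and take away the work of those machines. They pay the largest fee, so nobody envies them. Their larger bids only make the bundles of others less attractive to them.

Finally, the cap gives each machine the better of its bundle and one common option, namely no work at fee $z/K^6$. This creates no envy. Both changes only remove the work of a suffix of the machines, so the workloads stay ordered. ∎

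Different machines see different node vectors. The next claim bounds the effect of this on the total work. Let $x^0_i=\bar b_{\lfloor k_i\rfloor+1}$, and let $V$ be the sum of $\tilde w_k$ over all $k\ge2$ with $b_k\le X$.

**Claim 11.** *With expectations evaluated at $x^0$,*
$$\Big|V-\mathbb E\Big[\lambda\sum_lq_l\Big]\Big|\le K^4\mu/z.$$
*If $\mu<U_0/\rho^7$, then also $\dot V\ge\mathbb E[\dot\lambda]-K^4\mu/z$ almost everywhere.*

*Proof.* We pass from $x^0$ to the vector seen by any given machine, one node at a time. By Lemma 8(b), each $\lambda q_l$ changes by at most
$$K^2\rho^6\mu\sum_ik_i\Big(\frac1{\bar b_{\lfloor k_i\rfloor}}-\frac1{\bar b_{\lfloor k_i\rfloor+1}}\Big).$$
Each value of $\lfloor k_i\rfloor$ has probability at most $1/\bar k_i$. The expectation therefore telescopes, and it is at most $4dK^2\rho^6\mu/z$. At most $k_l$ machines receive the share $q_l/k_l$. So using $x^0$ for all machines changes $V$ by at most $8d^2K^2\rho^6\mu/z$.

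There are three more sources of error.

- The share $q_l/k_l$ goes to $\lfloor k_l\rfloor-1$ machines rather than $k_l$. This costs at most $2\sum_lq_l/k_l\le4KM/z$.
- The machines with $b_k>X$ account for at most $mK^2\mu/X$, by (7).
- We have $|I'(\bar b_k)|\le K^3/((k-1)z)$. So these terms add up to at most $K^3\rho^6(1+\ell)\mu/z$.

The sum of all errors is below $K^4\mu/z$.

If $\mu<U_0/\rho^7$, then $M\le U_0/\rho$ and $\sum_lq_l=1$ for all admissible vectors. Repeat the argument with $D_z(\lambda q_l)$, which is $O(\lambda q_l)$ and satisfies Lemma 8(b). By the same lemma, the motion of the nodes at $X$ contributes $O(d^2K^2\rho^6\mu/(m^2z))$. The terms $-\lambda MI'(b_k)$ are nondecreasing in $z$. ∎

**Claim 12.** *Fix $b_2,\dots,b_m$. Then $w_1(z)$ is nonincreasing on $(0,b_2]$, and*
$$K^4\mu\le z\,w_1\le2\rho^6K^{12}\mu,\qquad -(b_2-z)\,|w_1'|\le f_2'\le K^2\mu/z,$$
*where the second pair of inequalities holds almost everywhere.*

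*Proof.* The ratio $\mu/z$ is nonincreasing in $z$ and at most $K^{-5}$. So as $z$ grows, it passes through the following three ranges in order.

*Low range: $\mu/z\ge K^{-5}\rho^{-7}$.* By (7), every $\tilde f_k$ exceeds $z/K^6$. So $w_1=1$ and $f_2=z/K^6$, and the inequalities hold.

Outside the low range, Lemma 8(c) applies. There $\mu=b_k/k$ for some $k>K^5$, so $b_2$ and $x_1$ are at most $mz/K^5$. We also have $0\le\dot\lambda\le\gamma\lambda$ and $0\le\dot I\le1/K$. Hence
$$\dot{\tilde f}_k\le\tilde f_k\qquad\text{whenever } b_k<X.$$
With (7), this gives $f_2'\le K^2\mu/z$, whether or not the cap binds. It also shows that $\tilde f_k/z$ is nonincreasing once $b_k\le X$. So the set of machines that receive $\tilde w_k$ in step 2 only grows with $z$, and all jumps of $w_1$ are downward.

*Middle range: $\rho K^{-12}<\mu/z<K^{-5}\rho^{-7}$.* Here $K^{12}M/z\ge1$, so $\lambda\le2^{-\gamma}$ and $\dot\lambda\ge\gamma\lambda/2$. Claim 11 gives $1/200\le w_1\le1$, which implies the bounds on $zw_1$. By Lemma 8(a) and (c), for $b_k<X$,
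$$\dot{\tilde w}_k\ge\frac\gamma4\tilde w_k-\frac{K^2\mu}{m^3z},\qquad \dot{\tilde f}_2\ge\frac\gamma4\tilde f_2-\frac{K^2\mu}{m^2}.$$
The subtracted terms come from the nodes at $X$. By (7), $f_2'\ge0$.

The floor weight on node $1$ alone gives $\tilde w_2\ge\mu/(mz)$. If any machine $k\ge2$ works, then machine $2$ works, and its increase outweighs all the subtracted terms. So $w_1'\le0$.

*High range: $\mu/z\le\rho K^{-12}$.* By (7), the cap never binds, so $w_1=1-V$. Put $s=K^{12}M/z\le\rho^7$. Then
$$s\ge1-\lambda\ge\dot\lambda=\gamma s(1+s)^{-1-\gamma}\ge K^{12}\mu/(\rho^9z).$$
Claim 11 gives the bounds on $zw_1$, and it gives $-zw_1'\ge K^{11}\mu/z$.

By Lemma 8(c), the fee function of machine $2$ has $\dot F(y)\ge0$ at $y=z$. The slope of $\dot F$ in $y$ is at least $-K^3\mu/z$. Hence
$$zf_2'=\dot F(b_2)\ge-(b_2-z)K^3\mu/z\ge-(b_2-z)\,z\,|w_1'|.\qquad∎$$

We now complete the proof of Theorem 3. By (7) and Claim 12, $w_1\ge w_2\ge0$. So the allocation is feasible and item 1 holds. Item 3 is immediate from the definition of the fees.

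*Truthfulness.* Fix the other bids, and let $v_1$ be the smallest of them. For bids $y\ge v_1$, a machine's fee is
$$\min\big(F(\min(y,m^3v_1);v),\ v_1/K^6\big),$$
which is concave. For $y\le v_1$, its fee is $f_1(y)$, which is concave by Claim 12. The two parts agree at $v_1$. The slope does not increase there, since $w_1\ge w_2$. The workload is always a supergradient, so Lemma 1 applies.

*Envy-freeness.* By Claim 10, it remains to check (1) for $k=1$. We have
$$f_2(z)-f_1(z)=\int_z^{b_2}\big(w_1(s)-f_2'(s)\big)\,ds .$$
The quantity $\mu$ is nondecreasing in the smallest bid. By Claim 12 and (7), the integrand is therefore at least
$$K^3\mu(s)/s\ge K^3\mu(z)/b_2\ge w_2(z).$$
This is the first inequality of (1). The second follows from
$$\int_z^{b_2}\big(w_1(z)-w_1(s)\big)ds\ge\int_z^{b_2}(b_2-s)\,|w_1'(s)|\,ds\ge-\int_z^{b_2}f_2'(s)\,ds .$$

*Approximation.* By (1), (7) and Claim 12,
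$$\sum_k(w_k-w_{k+1})b_k=w_1b_1+\sum_{k<m}w_{k+1}(b_{k+1}-b_k)\le w_1b_1+w_2b_2+f_m-f_2\le K^{13}\mu .$$
Since $K$ is a fixed power of $\lceil\ln m\rceil$, item 2 follows. ∎

## 4 Randomized Mechanisms for Indivisible Jobs

In this section we round the allocation of Theorem 3. That allocation may give a little work to many very slow machines, so the rounding has to be correlated. We also keep long jobs on the quickest machines, using the parameter $n$.

**Theorem 13.** *For indivisible jobs, there is a randomized anonymous mechanism that is truthful-in-expectation and envy-free-in-expectation, and whose expected makespan is $O(\log^{\beta_1+2}m)\cdot\mathit{OPT}$.*

*Proof.* Number the jobs from longest to shortest, and let $g^*=\lceil\log_2m\rceil$. For $0\le g<g^*$, group $g$ consists of jobs $2^g,\dots,2^{g+1}-1$. For this group, let $n_g=2^g$, and let $V_g$ be the total length of the first $2^g$ jobs. Group $g^*$ holds all remaining jobs, with $n_{g^*}=m$ and $V_{g^*}=L$. Empty groups are ignored.

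Group $g$ has total length $L_g\le V_g$, and each of its jobs has length at most $V_g/n_g$. In an optimal schedule, the jobs counted in $V_g$ occupy at most $n_g$ machines. So $V_g\le\mathit{OPT}\sum_{k\le n_g}1/b_k$, and (2) gives
$$V_g\min_{k\le n_g}b_k/k\le(1+\ln m)\,\mathit{OPT}.\tag{10}$$

For group $g$, take the mechanism $(w,p)$ of Theorem 3 with $n=n_g$, and proceed as follows.

1. Draw $k\le n_g$ with probability $k(w_k-w_{k+1})$. These probabilities add up to $1$.
2. Split the group greedily into $k$ bundles. Each has length at most $L_g/k+V_g/n_g\le2V_g/k$.
3. Assign the bundles to the $k$ quickest machines in uniformly random order, and pay $L_gp_i$ to every machine $i$.

Machine $i$ receives expected workload $L_gw_i$. The inequalities for truthfulness and envy-freeness are linear, so they hold in expectation for each group and for the sum over groups. Anonymity is preserved as well.

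The expected makespan of group $g$ is at most
$$\sum_kk(w_k-w_{k+1})\frac{2V_g}{k}b_k=2V_g\sum_k(w_k-w_{k+1})b_k.$$
By Theorem 3 and (10), this is $O(\log^{\beta_1+1}m)\,\mathit{OPT}$. There are $O(\log m)$ groups. ∎

**Corollary 14.** *If all speeds and bids lie in a known interval $(0,\bar t\,]$, then the mechanisms of Theorems 3 and 13 can be made individually rational, with the same allocations.*

*Proof.* By item 3 of Theorem 3, the total fee of a machine is at most $L\bar t$. Pay every machine an additional $L\bar t$. A common constant affects neither truthfulness nor envy. ∎

## 5 Open Questions

We have shown that truthfulness and envy-freeness together cost at most a polylogarithmic factor on related machines, for divisible jobs or in expectation, when fees are allowed. We have not tried to optimize the exponent, and it would be interesting to know whether the ratio $O(\log m)$ is possible for arbitrary speeds.

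Our construction adjusts workloads continuously. A second question is whether a deterministic mechanism with fees can achieve a polylogarithmic ratio for indivisible jobs and arbitrary speeds.

## References

[1] A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. FOCS 2001.

[2] I. Ashlagi, S. Dobzinski and R. Lavi. Optimal lower bounds for anonymous scheduling mechanisms. *Mathematics of Operations Research* 37, 2012.

[3] L. M. Ausubel. An efficient ascending-bid auction for multiple objects. *American Economic Review* 94, 2004.

[4] G. Christodoulou and A. Kovács. A deterministic truthful PTAS for scheduling related machines. SODA 2010. arXiv:0907.3068.

[5] E. Cohen, M. Feldman, A. Fiat, H. Kaplan and S. Olonetsky. Envy-free makespan approximation. EC 2010. arXiv:0909.1072.

[6] E. Cohen, M. Feldman, A. Fiat, H. Kaplan and S. Olonetsky. On the interplay between incentive compatibility and envy freeness. arXiv:1003.5328, 2010.

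[7] N. R. Devanur, B. Q. Ha and J. D. Hartline. Prior-free auctions for budgeted agents. EC 2013. arXiv:1212.5766.

[8] L. Fleischer and Z. Wang. Lower bound for envy-free and truthful makespan approximation on related machines. SAGT 2011. arXiv:1107.2957.

[9] A. V. Goldberg and J. D. Hartline. Envy-free auctions for digital goods. EC 2003.

[10] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory* 18, 2001.

[11] A. Mu'alem. On multi-dimensional envy-free mechanisms. ADT 2009.

[12] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

[13] W. Wang, C. Xu and Y. Zhang. Tight analysis of randomized truthful scheduling: an $(m+1)/2$ lower bound. arXiv:2611.05142, 2026.
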